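# Black-box complexity of local minimization on nonconvex domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Vavasis proved that $O(n(M/\epsilon)^2)$ evaluations find an $\epsilon$-approximate local minimum of a function with $M$-Lipschitz gradient on the unit cube, and he asked about other domains. We consider compact domains $D\subset[0,1]^n$ that are known to the algorithm, with the Lipschitz bound assumed on $D$ only. Our main result is that exhaustive search is then optimal in the worst case. For every $n\ge3$ and every $M/\epsilon$ above an absolute constant, there is a connected polyhedron on which randomized algorithms need $(cM/\epsilon)^n$ evaluations. The exponent is larger than that of Brouwer fixed points.

We also relate the complexity to the intrinsic diameter of the domain. Finally, we show that the deterministic complexity is exponential in $n$ even for smoothly deformed balls.

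## 1 Black-box model on a general domain

Local minimization of a smooth function is usually regarded as easy in the black-box model. Let $M$ be the Lipschitz constant of the gradient, let $\epsilon$ be the accuracy, and put $N=M/\epsilon$. Vavasis [1990] showed that $4nN^2$ evaluations suffice on the cube $I^n=[0,1]^n$, whereas Brouwer fixed points require exponentially many. His paper ends with several questions. The first is how the answer changes on more complicated domains, and the last is why local minima should be so much easier than fixed points.

We show that the two questions are connected: the advantage over fixed points depends on the domain, and on some domains it is reversed.

In Section 2 we give two algorithms. One uses at most $(2N+1)^n$ evaluations on any compact domain. The other uses $O(RN^2+1)$ evaluations on connected polyhedra and smooth balls of intrinsic diameter $R$. In Section 3 we prove the main result, a lower bound of $(cN)^n$ for $n\ge3$. In Section 4 we show that the factor $R$ is needed, up to a factor $n$ and logarithms, for $R$ as large as $(cN)^n$. In Section 5 we turn to smooth balls, for which the deterministic exponent of $N$ lies between $\lfloor n/2\rfloor-2$ and $n-1$ when $n\ge 6$. In all the lower bounds, $N$ exceeds an absolute constant and the domain depends on $n$ and $N$.

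Here is the model. The domain is a nonempty compact set $D\subset I^n$. The algorithm knows $D$ and may do any computation with it free of charge. The objective $f$ is continuously differentiable near $D$. It is *admissible* if

$$\|\nabla f(x)-\nabla f(y)\|_\infty\le M\|x-y\|_\infty\qquad\text{for all }x,y\in D.\tag{1}$$

An *evaluation* at $x\in D$ returns the exact values of $f(x)$ and $\nabla f(x)$. We count evaluations in the worst case. Randomized algorithms are measurable and must succeed with probability at least $1/2$ on each admissible function. We keep Vavasis's notion of a solution, including his norms.

**Definition.** *A point $x^*\in D$ is an **$\epsilon$-approximate local minimum** if $f(x^*)\le f(x)+\epsilon\|x-x^*\|_1$ for all $x\in D$ sufficiently close to $x^*$.*

It is essential that (1) is required only on $D$. If it holds on the convex hull of $D$, then $O(nN^2+1)$ evaluations suffice, as we note in Section 2. On the other hand, (1) uses straight-line distance, so two nearby parts of $D$ have nearly the same gradient even when every path between them is long. A long domain therefore gives no extra room in which to hide a large change of gradient.

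A *polyhedron* is a finite union of full-dimensional convex polytopes. A *smooth ball* is the image of a convex body with $C^1$ boundary under a diffeomorphism defined near that body. The letters $c$ and $C$ denote positive absolute constants, which may change from one use to the next.

Much is now known about the cube. Bubeck and Mikulincer [2020] and Hollender and Zampetakis [2023] showed that Vavasis's planar lower bound of order $\sqrt N$ is sharp. Ou, Paudice and Wang [2026] determined the complexity in fixed dimension up to logarithms: it is $N^{2(n-1)/(n+1)}$ for deterministic algorithms when $n\ge4$, and $N^{2n/(n+4)}$ for randomized algorithms when $n\ge6$. On $\mathbb R^n$, with bounded initial gap, the optimal exponent of $1/\epsilon$ is 2 in high dimension (Carmon, Duchi, Hinder and Sidford [2020]) and already in small fixed dimension (Zhou, Liu and Suzuki [2026]; Ou, Paudice and Wang [2026]).

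None of these exponents exceeds 2. Lower bounds exponential in $n$ are known for nonsmooth objectives; see Kornowski and Shamir [2021] and Kornowski [2026]. We know of no earlier one, at fixed accuracy, for the problem defined above.

## 2 Two algorithms for general domains

The first algorithm is exhaustive search. Divide $I^n$ into cubes of side $1/k$, where $k=\lfloor2N\rfloor+1$, and evaluate $f$ at one point of $D$ in each cube that meets $D$. Choose any admissible $\tilde f$ consistent with the answers, and return a global minimum of $\tilde f$ on $D$. By (1), $\|\nabla f-\nabla\tilde f\|_\infty\le2M/k<\epsilon$ throughout $D$. The returned point is therefore an $\epsilon$-approximate local minimum of $f$.

The second algorithm is a proximal version of Vavasis's LOCAL1, with a step in the manner of Ekeland [1974]. Let $D$ be a connected polyhedron or a smooth ball. Let $d(x,y)$ be the length, in the 1-norm, of a shortest path in $D$ from $x$ to $y$. The *intrinsic diameter* $R$ is the maximum of $d$. For both kinds of domain, $d(x,y)/\|x-y\|_1\to1$ as $y\to x$.

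We first evaluate the gradient $g_0$ at any point and let $x_0$ minimize $\langle g_0,\cdot\rangle$ over $D$. Since $\|\nabla f-g_0\|_\infty\le M$ on $D$, integration along a shortest path gives

$$f(y)-f(x_0)\ge\langle g_0,y-x_0\rangle-MR\ge-MR\qquad(y\in D).$$

Put $\rho=\epsilon/(4M)$. At the current point $x$, initially $x_0$, we evaluate $g=\nabla f(x)$ and let $y$ minimize

$$\langle g,y-x\rangle+\tfrac{\epsilon}{2}\,d(x,y)\quad\text{subject to}\quad d(x,y)\le\rho.$$

Suppose $d(x,y)<\rho$. Then $\langle g,y'-y\rangle\ge-\frac\epsilon2d(y,y')$ for $y'\in D$ near $y$, and $\|\nabla f(y)-g\|_\infty\le\epsilon/4$. Hence

$$f(y')-f(y)\ge-\big(3\epsilon/4+o(1)\big)\|y'-y\|_1,$$

and we return $y$.

Otherwise $d(x,y)=\rho$. Integration along a shortest path then gives

$$f(y)-f(x)\le-\epsilon\rho/2+M\rho^2=-\epsilon^2/(16M),$$

and we move to $y$. This can happen at most $16RN^2$ times. We have proved the following.

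**Theorem 1.** *On any compact $D\subset I^n$, an $\epsilon$-approximate local minimum of an admissible function can be found deterministically with at most $(2N+1)^n$ evaluations. If $D$ is a connected polyhedron or a smooth ball of intrinsic diameter $R$, then $16RN^2+2$ evaluations also suffice.*

If (1) holds on the convex hull of $D$, we can integrate along straight segments instead. The same argument, with $d(x,y)=\|x-y\|_1$, then gives $16nN^2+2$ evaluations for every compact $D$.

## 3 A lower bound for polyhedral domains

Throughout this section $n\ge3$. The domain will be a thickened graph $H$ that winds many times around a much smaller graph $G$. All strands of $H$ along an arc of $G$ share one gradient field, which gives (1), although their function values differ greatly. The cycles of $H$ tie together the slopes in distant parts of $G$. This lets us pose a search problem on an expander graph, where cutting space in half is of no use.

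### The search problem

There is an absolute $\kappa\in(0,1]$ with the following property. For each even $K\ge4$ there is a simple 3-regular graph $\Gamma$ on $K$ vertices in which every set $A$ of at most $K/2$ vertices has at least $\kappa|A|$ outgoing edges (Bollobás [1988]). Number its edges $1,\dots,m$, where $m=3K/2$.

Given signs $w\in\{\pm1\}^m$, call a vertex *violated* if the product of its three signs is $-1$. At one fixed vertex, reverse this convention. Changing a sign changes the status of both ends of that edge. This is the parity system of Tseitin [1968], used on expanders by Urquhart [1987].

Let $\Omega$ be the set of sign vectors with exactly one violated vertex, denoted $v(w)$. It contains the all-plus vector. If $w\in\Omega$ and $i$ is an edge at $v(w)$, then changing sign $i$ gives another element $w^i$ of $\Omega$. We call this a *flip*.

Any $w,w'\in\Omega$ are joined by at most $2m$ flips. To see this, take one copy of each edge where they differ and two copies of every other edge, and follow an Euler trail from $v(w)$ to $v(w')$.

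Our objective functions are indexed by the set

$$X=\{u\in\mathbb R^m:\ 1\le|u_i|\le2\text{ for all }i,\ \operatorname{sign}u\in\Omega\}.$$

We write $v(u)$ for $v(\operatorname{sign}u)$. An algorithm will be forced to find this vertex.

Fix an integer $k$ with $k^n\ge4K$, and even integers $W_1,\dots,W_m\ge100nk$. Define

$$\Phi_u(w)=-\tfrac12\sum_iW_iw_iu_i,\qquad\text{so that}\qquad\Phi_u(w^i)-\Phi_u(w)=W_iw_iu_i.\tag{2}$$

We think of $w$ as a guess at the signs of $u$. Correcting a wrong sign lowers $\Phi_u$.

### The two graphs

The graph $G$ is directed, and each arc has a real number called its *rise*. The rises may depend on $u$, but the graph does not.

A *cell* is an integer vector $(\nu_1,\dots,\nu_j,0,\dots,0)$ with $1\le j\le n$ and $1\le\nu_1,\dots,\nu_j\le k$. We call $j$ its *level*. Except for the root $e_1$, a cell of level $j$ has a parent, obtained by subtracting the coordinate vector $e_j$. The cells form a tree with at least $k^n$ nodes, degree at most three, and depth less than $nk$.

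Each cell gets a directed cycle of ten vertices, called its *ring*. The rings of a parent and a child are joined by one arc in each direction, and no ring vertex is used by two such arcs. All these arcs are called *roads* and have rise $-1$.

Four more vertices of each ring are reserved, one as an entrance and three as exits. Fix an unreserved vertex $o$ on the ring of the root. For each cell, fix directed walks along roads from $o$ to its entrance, and from each of its exits to $o$, each with at most $10nk$ arcs. Let $\lambda_r\le20nk$ be the combined number of arcs in the walk to the entrance and the walk from exit $r$.

A *station* is a vertex of $\Gamma$, with edges $i_1,i_2,i_3$, together with signs $\omega_1,\omega_2,\omega_3$ on these edges that violate it. There are $4K$ stations, and we place them in different cells. For a given station put

$$\ell_r=\omega_ru_{i_r}+\frac{\lambda_r+4}{W_{i_r}}\quad(r=1,2,3),\qquad\tau=\min(\ell_2,\ell_3).$$

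The fraction lies in $(0,1/2)$. Thus $\ell_r\in[1,5/2]$ if $u_{i_r}$ has sign $\omega_r$, and $\ell_r\in[-2,-1/2]$ otherwise. The station adds to $G$ the vertices $p,q,a_r,b_r$ $(r=1,2,3)$ and the following arcs.

| Arc | Rise |
|---|---|
| entrance $\to p$ | $-1$ |
| $p\to q$ | $\tau$ |
| $p\to a_1$ | $\ell_1$ |
| $q\to a_r$ for $r=2,3$ | $\ell_r$ |
| $a_r\to b_r$ and $b_r\to a_r$ | $\ell_r$ each |
| $b_1\to$ exit $1$ | $-3$ |
| $b_r\to$ exit $r$ for $r=2,3$ | $-3-\tau$ |

Every vertex of $G$ meets at most three arcs. Every rise has absolute value between $1/2$ and $11/2$, and the arcs from $b_r$ to the exits have negative rise.

We now build $H$. It has a vertex for each $w\in\Omega$, called *hub* $w$, which lies over $o$. The vertex $v(w)$ and the signs of $w$ around it specify a station. Consider the following walks in $G$.

* The *trunk* goes from $o$ to the entrance of this station and then to $p$.
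* *Branch* $r$ goes from $p$ to $a_r$, through $q$ if $r\ne1$. It then circles between $a_r$ and $b_r$ until it has used $W_{i_r}$ of the arcs labeled $\ell_r$, counting the arc by which it reached $a_r$. Since $W_{i_r}$ is even, it is now at $b_r$. It leaves by exit $r$ and returns to $o$.

Unroll these walks into a tree $T_w$, using a new vertex at each step. Identify the start of the trunk with hub $w$, and the end of branch $r$ with hub $w^{i_r}$.

The union of these trees is $H$. It is finite, connected and independent of $u$. Each of its arcs inherits the rise of the arc of $G$ below it.

**Lemma 1.** *For each $u\in X$, the vertices of $H$ can be given heights so that hub $w$ has height $\Phi_u(w)$ and the height changes along every arc by its rise. A vertex with no lower neighbor lies over the vertex $p$ of a station of $v(u)$.*

**Proof.** The total rise of the trunk and branch $r$ of $T_w$ is

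$$-\lambda_r-1-3+W_{i_r}\ell_r=W_{i_r}w_{i_r}u_{i_r},$$

because the terms $\tau$ cancel. This agrees with (2), so the heights are consistent.

Every vertex of a trunk before $p$, including the hub, is followed by an arc of negative rise. The same holds on a branch from the last visit to $b_r$ onward. Every other vertex over $a_r$ or $b_r$ lies between two consecutive arcs of the same nonzero rise, so one of its neighbors is lower. At $q$, the neighbor over $p$ is lower if $\tau>0$, and one of the other two neighbors is lower if $\tau<0$.

This leaves $p$, which has a lower neighbor unless $\ell_1,\ell_2,\ell_3$ are all positive. In that case the signs of $u$ agree with those of the station, so they violate its vertex. ∎

### The domain and the objective

We first work at a larger scale. Give cell $\nu$ the cube $2B\nu+[-B,B]^n$, where $B$ is an integer. We draw $G$ so that its arcs are lattice paths meeting only at common ends, and so that the arcs at each vertex of $G$ leave it along different axes.

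This can be done with $B$ an absolute constant. Draw a cell of level $j$ in the three-dimensional slice through its center spanned by $e_j,e_{j+1},e_{j+2}$, with indices modulo $n$. Let the two roads through a facet normal to $e_j$ cross it at its center plus and minus $e_{j+1}$. The part of $G$ in any cell is then a subgraph of one fixed graph of degree at most three, with six prescribed points on the boundary. One drawing of that graph in a large three-dimensional cube, touching the boundary only at those points, serves for all cells. In particular, all arcs have length at most an absolute constant $B_1$.

Spread the rise of each arc evenly over its unit segments. At each lattice point $x$ of the drawing, define a vector $g(x)$ as follows. If a segment joins $x$ to $x+e$, then $\langle g(x),e\rangle$ is the rise from $x$ to $x+e$. All other entries of $g(x)$ are zero. These conditions are consistent, because collinear segments meet only in the interior of an arc. The vector $g(x)$ has at most three nonzero entries.

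Fix a $C^\infty$ function $\chi$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, with $0\le\chi'\le4$. Write each segment of the drawing as $s=[x,x+e]$, with $e$ a positive coordinate vector. On the box $U_s=s+(-1/4,1/4)^n$ define

$$\varphi_s(y)=\big\langle(1-\chi(t))g(x)+\chi(t)g(x+e),\ y-x\big\rangle,\qquad t=\langle y-x,e\rangle.$$

The gradient of $\varphi_s$ is $g(x)$ for $t\le1/3$ and $g(x+e)$ for $t\ge2/3$. Different boxes overlap only within $\infty$-distance $1/4$ of a common endpoint of their segments. The gradients therefore fit together into one vector field $\alpha$ on the union of the boxes.

Subdivide $H$ so that each edge lies over one unit segment, and interpolate the heights. Place each vertex of $H$ within 1-norm distance $\delta_0$ of the lattice point below it, with no four vertices coplanar. Here $\delta_0\le1/20$ is a small absolute constant. Draw the edges straight. Edges without a common vertex are then disjoint.

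Choose $\delta\le\delta_0$ so small that such edges remain disjoint after $(-2\delta,2\delta)^n$ is added to each. The domain is

$$D=H+[-\delta,\delta]^n.$$

It is a connected polyhedron and does not depend on $u$.

Let $E$ be an edge of $H$ over $s=[x,x+e]$. On $E+(-2\delta,2\delta)^n$, which is contained in $U_s$, define $f_u$ to be $\varphi_s$ plus the height of the end of $E$ over $x$.

Two of these sets overlap only when their edges share a vertex, say of height $h$ over the lattice point $x'$. If the edges lie over the same segment, the two formulas are identical. Otherwise both equal $h+\langle g(x'),y-x'\rangle$ on the overlap. Thus $f_u$ is a well-defined $C^\infty$ function near $D$, and $\nabla f_u=\alpha$.

**Lemma 2.** *There are absolute constants $L,\eta>0$ such that $\nabla f_u$ is $L$-Lipschitz on $D$ in the $\infty$-norm, and the following holds. From every point of $D$ outside the cubes of the stations of $v(u)$, there is a feasible direction in which $f_u$ decreases at rate at least $\eta$ per unit of 1-norm length.*

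**Proof.** Each $\varphi_s$ depends on at most six coordinates and has bounded first and second derivatives. Hence $\alpha$ is bounded, and Lipschitz on each box, with absolute constants.

Suppose $y\in U_s$ and $y'\in U_{s'}$, where $s\ne s'$ and $\|y-y'\|_\infty<1/12$. Then the segments share an endpoint $x$. Measured along its own segment, each point is less than $1/3$ from $x$, so $\alpha(y)=g(x)=\alpha(y')$. For points at distance at least $1/12$, boundedness gives the Lipschitz estimate.

Next let $E$ be an edge of $H$, and let $\xi$ be the vector from its higher end to its lower end. It is within 1-norm distance $2\delta_0$ of a unit lattice vector along which the rise is at most $-1/(2B_1)$. Every point of $E+[-\delta,\delta]^n$ is within $\infty$-distance $2\delta_0$ of the segment below $E$. On this set, therefore,

$$\langle\alpha,\xi\rangle\le-\frac1{2B_1}+C\delta_0\le-\frac{\|\xi\|_1}{4B_1},$$

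provided $\delta_0$ is small enough.

Write a point of $D$ as $y_0+z$ with $y_0\in H$ and $\|z\|_\infty\le\delta$. Unless $y_0$ is a vertex with no lower neighbor, we can move $y_0$ down an edge and keep $z$ fixed. By Lemma 1, the exceptional points lie in the interior of the cube of a station of $v(u)$. ∎

Now shrink everything by the factor $2B(k+1)$ and translate it into $I^n$. Multiply $f_u$ by $M/(4LB^2(k+1)^2)$. The resulting function is admissible, and the rate of decrease in Lemma 2 becomes $M\eta/(2LB(k+1))$. This exceeds $\epsilon$ whenever $k\le c_0N$, where $c_0=\eta/(5LB)$. Under that condition, any $\epsilon$-approximate local minimum identifies $v(u)$.

### What an algorithm can learn

A *probe* asks for a number $\sum_i\gamma_iW_iu_i$, where $\gamma\in\{-1,0,1\}^m$ is chosen by the questioner.

**Lemma 3.** *The restriction of $f_u$ to a neighborhood of a given point of $D$ can be determined with seven probes.*

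**Proof.** The point lies in the thickening of an edge $E$ of some $T_w$. The heights on $T_w$ are determined by $\Phi_u(w)$ and the three coordinates of $u$ at $v(w)$. The segment $s$ below $E$ lies in the cube of one cell. The function $\varphi_s$ depends on $u$ only through the three coordinates used by the station in that cell, if there is one. ∎

A probe returns an exact real number that depends on all of $u$, so we must show that it does not reveal too much. We choose the weights so that each probe effectively reveals one coordinate. The unknown magnitude of that coordinate hides the rest.

**Lemma 4.** *Let $W_i=W^{m+1-i}$, where $W$ is a sufficiently large even integer, and let $u$ be uniform on $X$. A procedure that makes at most $\kappa K/20-3$ adaptive probes names $v(u)$ with probability less than $1/4$.*

**Proof.** By averaging, we may assume that the procedure is deterministic. Let it finish by probing the three coordinates at the vertex it names. We may assume that it then makes exactly $T\le\kappa K/20$ probes.

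Put the first $t$ coefficient vectors $\gamma$ into reduced row echelon form, and let $S_t$ be the set of pivot columns. This is the set of leading positions of nonzero vectors in their span. Hence $S_t\subset S_{t+1}$ and $|S_t|\le t$. The first $t$ answers are equivalent to the numbers

$$y_i=u_i+\sum_{j>i,\ j\notin S_t}r_{ij}\frac{W_j}{W_i}u_j\qquad(i\in S_t).\tag{3}$$

The $r_{ij}$ range over a finite set independent of $W$. Put $\theta=1/(100mK^2)$, and take $W$ so large that every sum in (3) has absolute value at most $\theta$ whenever all $|u_j|\le2$.

Call time $t$ *regular* if $1+\theta\le|y_i|\le2-\theta$ for all $i\in S_t$. At an irregular time, some $|u_i|$ is within $2\theta$ of $1$ or $2$. This has probability at most $4\theta m$.

There are finitely many possible sequences of $t$ probes, and whether a given sequence is asked is determined by the answers to it. For each sequence, replacing the coordinates $u_i$, $i\in S_t$, by the $y_i$ preserves volume. Conditional on the first $t$ answers, the other coordinates of $u$ are therefore uniform over the values consistent with $u\in X$.

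At a regular time, these values form a union of whole unit boxes, one for each $w\in\Omega$ that agrees with $\operatorname{sign}y$ on $S_t$. So $\operatorname{sign}u$ is conditionally uniform on these $w$.

Delete the edges of $S_t$ from $\Gamma$. By expansion, the components with at most $K/2$ vertices contain at most $2T/\kappa\le K/10$ vertices in all. Hence there is a component $V_t$ with at least $0.9K$ vertices, and $V_{t+1}\subset V_t$. Both $V_t$ and $V_{t+1}$ are determined by the first $t$ answers.

At a regular time, all vertices of $V_t$ have the same conditional probability of being $v(u)$. Indeed, changing the signs along a path that avoids $S_t$ gives a bijection between the candidates for its two ends. It follows that the variables

$$Z_t=\mathbf 1[v(u)\in V_t]\,/\,|V_t|$$

and $Z_{t+1}$ have the same conditional expectation when time $t$ is regular. Since $Z_0=1/K$ and $0\le Z_t\le1$, we obtain $\mathbb EZ_T\ge1/K-4\theta mT$. Therefore

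$$\Pr[v(u)\in V_T]\ge0.9K\,\mathbb EZ_T\ge0.86.$$

All three edges at the named vertex belong to $S_T$, so that vertex is not in $V_T$. ∎

Take $k=\lfloor c_0N\rfloor$, let $K$ be the largest even integer not exceeding $k^n/4$, and use the weights of Lemma 4. An algorithm with $Q$ evaluations gives a procedure that names $v(u)$ with $7Q$ probes and with probability at least $1/2$. Hence $7Q+3>\kappa K/20$. This gives the main theorem.

**Theorem 2.** *There are absolute constants $c,N_0>0$ with the following property. For every $n\ge3$ and $N=M/\epsilon\ge N_0$, there is a connected polyhedron $D\subset I^n$ on which every deterministic or randomized algorithm for $\epsilon$-approximate local minima of admissible functions needs at least $(cN)^n$ evaluations.*

Together with Theorem 1, this determines the worst case over domains up to the constant $c$. By Lemma 3, the lower bound also holds when each evaluation returns derivatives of all orders.

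## 4 A lower bound when the diameter is restricted

The weights of Lemma 4 make the domain extremely long. One might hope that the factor $R$ in Theorem 1 could be replaced by something much smaller, such as a power of $\log R$. We rule this out by using the same construction with all weights equal to $100nk$.

Each tree $T_w$ now has length $O(nk)$ before shrinking, and any two hubs are joined through at most $2m$ trees. After shrinking, the intrinsic diameter is at most $CnK$. Lemmas 1–3 are unaffected, but we need a substitute for Lemma 4.

The next proof compares two instances joined by a random path. This device comes from the lower bounds of Aaronson [2006] for local search and of Göös and Pitassi [2018] for parity systems.

**Lemma 5.** *Let $w$ be uniform on $\Omega$, and let $u=\frac32w+\sigma z$, where $z$ is an independent standard Gaussian vector and $\sigma^{-2}=8\ln(200m)$. A procedure that adaptively asks for $T\le cK/\log^3K$ arbitrary linear functionals of $u$ names $v(w)$ with probability at most $0.1+2/K$.*

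**Proof.** We may assume that the procedure is deterministic and that its coefficient vectors $\gamma_1,\dots,\gamma_T$ are orthonormal. For any $w\in\{\pm1\}^m$, let $P_w$ be the law of the answers. Given the earlier answers, answer $t$ is normal with mean $\frac32\langle\gamma_t,w\rangle$ and variance $\sigma^2$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_w\,\|\,P_{\bar w})=\frac9{8\sigma^2}\,\mathbb E_{P_w}\sum_t\langle\gamma_t,w-\bar w\rangle^2.\tag{4}$$

Consider the walk on $\Omega$ that stays put with probability $1/2$ and otherwise makes one of the three flips at random. It is symmetric, and its violated vertex performs the lazy random walk on $\Gamma$. By expansion, there is $J=O(\log K)$ such that after $J$ or more steps, from any start, each vertex has probability at most $2/K$ (see Hoory, Linial and Wigderson [2006]).

Run the walk for $2J$ steps from a uniform $w$, and call the result $w'$. Let $\bar w$ be obtained from $w$ by making only the sign changes of the last $J$ steps. It need not belong to $\Omega$.

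Given $w$, each of those steps changes any specified sign with probability at most $1/K$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\langle\gamma,w-\bar w\rangle^2\mid w\big]\le4J^2/K$$

for every fixed unit vector $\gamma$. The expectation of (4) is therefore at most $9TJ^2/(2\sigma^2K)$.

The same $\bar w$ is obtained from $w'$ by the last $J$ steps of the reversed walk. So the same bound holds for $\mathrm{KL}(P_{w'}\|P_{\bar w})$. By Pinsker's inequality, the expected total variation distance between $P_w$ and $P_{w'}$ is at most $3J\sqrt{T/K}/\sigma$. This is at most $0.1$ when $c$ is small.

Finally, given $w'$, no vertex has probability more than $2/K$ of being $v(w)$. Answers drawn from $P_{w'}$ thus lead to $v(w)$ with probability at most $2/K$. The lemma follows. ∎

With probability at least $0.99$ we have $\|\sigma z\|_\infty\le1/2$, and then $u\in X$ and $v(u)=v(w)$. An algorithm with $Q$ evaluations therefore names $v(w)$ with $7Q$ linear functionals and with probability at least $0.495$. For $K\ge6$ this exceeds the bound in Lemma 5, and we obtain the following.

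**Theorem 3.** *Let $n\ge3$ and $N\ge N_0$, and let $K$ be even with $6\le K\le(cN)^n$. There is a connected polyhedron in $I^n$ of intrinsic diameter at most $CnK$ on which every randomized algorithm needs at least $cK/\log^3K$ evaluations.*

Thus, at a fixed large value of $N$ and for $Cn\le R\le(cN)^n$, the worst case over connected polyhedra of intrinsic diameter at most $R$ is $R$, up to factors polynomial in $n$.

## 5 Smooth balls compared to fixed points

In fixed dimension $n\ge2$, the deterministic complexity of Brouwer fixed points is of order $N^{n-1}$, where $N$ is again the ratio of the Lipschitz constant to the accuracy. See Hirsch, Papadimitriou and Vavasis [1989] and Chen and Deng [2008]. By Theorem 2, local minimization on a polyhedron can be strictly harder.

Our polyhedra have many cycles and reentrant corners. We now show that a smooth ball is never harder than the Brouwer bound, but that its complexity can still be exponential in $n$.

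### The upper bound

This is a divide-and-conquer argument in the style of Llewellyn, Tovey and Trick [1989] and Chen and Deng [2008]. Let $D$ be a smooth ball and let $n\ge2$.

Every continuous vector field $V$ on $D$ has a point $x$ such that $\langle V(x),y-x\rangle\ge-o(\|y-x\|_1)$ as $y\to x$ in $D$. To see this, pull $V$ back as a covector field $\tilde V$ to the convex body. Then take a Brouwer fixed point of $z\mapsto\Pi(z-\tilde V(z))$, where $\Pi$ is the Euclidean projection onto the body.

Use closed cubes of side $1/k$, where $k=\lfloor3N\rfloor+1$. In each cube $P$ that meets $D$, fix a point of $D$, and let $g_P$ be the gradient there. Call $P$ *solved* if some $x\in P\cap D$ satisfies

$$\langle g_P,y-x\rangle\ge-(2M/k+o(1))\|y-x\|_1\qquad\text{as }y\to x\text{ in }D.$$

Such an $x$ is an $\epsilon$-approximate local minimum, because $3M/k<\epsilon$.

Regard the $g_P$ as unknowns, and impose two kinds of constraint:

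1. Cubes $P,P'$ that touch have $\|g_P-g_{P'}\|_\infty\le2M/k$.
2. No cube is solved.

These constraints cannot all hold. Under the first kind, a partition of unity gives a continuous field within $2M/k$ of $g_P$ on each $P\cap D$. The fixed point argument then produces a solved cube. The true gradients always satisfy the constraints of the first kind.

The algorithm maintains a box of cubes, initially the whole grid. All cubes touching the box from outside have been evaluated, and the constraints that involve the box are unsatisfiable given those values.

At each step it evaluates a middle layer of the box, and it stops if one of these cubes is solved. Otherwise, the two remaining boxes share no constraint, so the constraints of one of them are unsatisfiable. The algorithm continues with that box. The box cannot become empty, so the algorithm eventually stops. Cutting the coordinates in cyclic order costs at most

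$$n\sum_{r\ge0}(k/2^r)^{n-1}\le2nk^{n-1}$$

evaluations.

### The lower bound

Let $n\ge6$ and $\mu=\lfloor n/2\rfloor-2$. We use Vavasis's riverbeds. Represent square $\langle a,b\rangle$ of a $K\times K$ array by the point $(a+b,b-a)$. A riverbed is then a sequence of points $(j,y_j)$, $0\le j\le j^*$, with $y_0=0$, $|y_{j+1}-y_j|=1$ and $j^*\le2K-2$.

We use one result from Section 3 of Vavasis [1990], whose argument comes from Hirsch, Papadimitriou and Vavasis [1989]. A deterministic procedure that finds the last point of an unknown riverbed, by asking whether given points belong to it, needs $\Omega(K)$ questions.

Put $s(x)=y_j+(y_{j+1}-y_j)\chi(x-j)$ on $[j,j+1]$ for $0\le j<j^*$. Put $s(x)=0$ for $x\le0$ and $s(x)=y_{j^*}$ for $x\ge j^*$. Let $\psi(t)=(1-t^2)^2$ on $[-1,1]$, and let $\psi=0$ elsewhere. Define

$$p(x,y)=1-2\big(1-\chi(x-j^*)\big)\,\psi(y-s(x)),\qquad F(x,y)=e^xp(x,y).$$

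We consider $F$ on the triangle $\Sigma=\{|y|\le5(x+1),\ x\le2K\}$. This triangle contains $(x,s(x))$ for $-1\le x\le2K$. Let $Z$ be the rectangle $j^*\le x\le j^*+1$, $|y-y_{j^*}|\le1$.

**Lemma 6.** *At each $(x,y)\in\Sigma\setminus Z$ there is a direction $\xi$, feasible for $\Sigma$, with $\|\xi\|_1\le6$ and $\langle\nabla F,\xi\rangle\le-e^x/2$.*

**Proof.** If $x\ge j^*$, then $p=1$ near the point. Move toward the apex $(-1,0)$, with $\xi=(-1,-y/(x+1))$.

Suppose $x<j^*$, and put $t=y-s(x)$. There are three cases.

If $p\le-1/2$, take $\xi=(1,s'(x))$. This is feasible because $|s'|\le4$, and the derivative of $F$ is $e^xp$.

If $|p|\le1/2$, then $1/4\le\psi(t)\le3/4$, and so $|\psi'(t)|\ge0.7$. Take $\xi=(0,-\operatorname{sign}t)$, which points toward $(x,s(x))$. The derivative of $F$ is $-2e^x|\psi'(t)|$.

If $p\ge1/2$, then $t\ne0$. Take $\xi=(-1,-5\operatorname{sign}t)$. On either sloping side of $\Sigma$, this direction runs along the side. It decreases $|t|$, so it does not increase $p$. The derivative of $F$ is at most $-e^xp$. ∎

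The gradient of $F$ grows like $e^x$. We compensate by stretching the triangle at the same rate and winding it around two circles, much as in the spirals of Nash [1954]. The other $n-4$ coordinates keep the sheets apart.

Let $K=\lfloor(k^\mu-1)/32\rfloor$, with $k$ to be chosen. Follow a Hamiltonian path of the grid $\{1,\dots,k\}^\mu$ at unit speed, with parameter in $[-16K,16K]$. Smooth it by convolution with a nonnegative kernel of integral one supported in $[-1/20,1/20]$. Away from the ends, the resulting curve $\gamma$ satisfies $\|\gamma'\|_1\le1$ and

$$\|\gamma(t)-\gamma(t')\|_\infty\ge\tfrac18\min(1,|t-t'|).\tag{5}$$

Indeed, if $|t-t'|\le1/2$, the curve moves monotonically in at most two coordinates between $t$ and $t'$. Otherwise the unsmoothed points are at least $1/4$ apart, and smoothing moves each by at most $1/20$.

For $\zeta=(x,y)$ near $\Sigma$, let $A(\zeta)=(\gamma(x),\gamma(y))\in\mathbb R^{n-4}$, with a zero appended if $n$ is odd. Let

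$$\Theta(\zeta)=20e^x(\cos y,\sin y).$$

The derivative of $\Theta$ is $20e^x$ times the rotation through angle $y$. Identify $\mathbb R^4$ with $\mathbb C^2$, and define

$$\Psi(\zeta,r_1,r_2,z)=\big((1+r_1)e^{\mathrm i\Theta_1(\zeta)},\ (1+r_2)e^{\mathrm i\Theta_2(\zeta)},\ A(\zeta)+z\big).$$

On $\Sigma\times\{0\}$ this map has invertible derivative, and it is injective there by (5). It is therefore a diffeomorphism near that compact set.

Let $D$ be the image under $\Psi$ of the closed Euclidean $\delta$-neighborhood of $\Sigma\times\{0\}$. Here $\delta$ is small and does not depend on the riverbed. Then $D$ is a smooth ball. Define $f$ by $f(\Psi(\zeta,r_1,r_2,z))=20F(\zeta)$.

**Lemma 7.** *For small enough $\delta$, the gradient of $f$ is Lipschitz on $D$ in the $\infty$-norm, with an absolute constant.*

**Proof.** The vector $e^{-x}\nabla F=(p+p_x,p_y)$ is bounded and Lipschitz with absolute constants. So is its rotation $h(\zeta)$ through angle $y$. If $\theta_1,\theta_2$ are the polar angles of the two complex coordinates, then

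$$\nabla f=h_1(\zeta)\nabla\theta_1+h_2(\zeta)\nabla\theta_2.$$

The fields $\nabla\theta_1$ and $\nabla\theta_2$ are bounded and Lipschitz near the unit circles. It therefore suffices to prove that $\min(1,\|\zeta-\zeta'\|_\infty)\le C\Delta$ for any two points of $D$ at $\infty$-distance $\Delta$, with parameters $\zeta$ and $\zeta'$.

By (5), this minimum is at most $8(\Delta+2\delta)$. That is enough if $\Delta\ge\delta$.

If $\Delta<\delta$, then $\|\zeta-\zeta'\|_\infty\le24\delta$. The derivative of $\Theta$ stretches lengths by a factor of at least 2 near $\Sigma$. For small $\delta$ it follows that

$$\|\zeta-\zeta'\|_2\le\|\Theta(\zeta)-\Theta(\zeta')\|_2\le1.$$

Angles that differ by at most 1 differ by at most a constant times the distance between the corresponding points. The middle term is therefore at most $C\Delta$. ∎

Take a point of $D$ whose preimage is within $\delta$ of $(\zeta_0,0)$, where $\zeta_0\in\Sigma\setminus Z$. Move the preimage in the direction that Lemma 6 gives at $\zeta_0$. The image stays in $D$, and its velocity has 1-norm at most $Ce^x$. For small $\delta$, the derivative of $f$ along this motion is at most $-5e^x$. So $f$ decreases at a rate bounded below by an absolute constant.

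The domain lies in a cube of side $k+4$. We rescale as in Section 3, with $k=\lfloor cN\rfloor$. Then $f$ is admissible, and the parameter $\zeta$ of every $\epsilon$-approximate local minimum is within $\delta$ of $Z$.

An evaluation with parameter $(x,y)$ is determined by which lattice points $(j,y')$ with $|j-x|\le2$ and $|y'-y|\le4$ belong to the riverbed. A solution identifies the last point of the riverbed after a bounded number of further questions. Thus $\Omega(K)$ evaluations are needed, and $K$ is of order $k^\mu$. We collect the two bounds.

**Theorem 4.** *For $n\ge2$, an $\epsilon$-approximate local minimum of an admissible function on any smooth ball in $I^n$ can be found deterministically with at most $2n(3N+1)^{n-1}$ evaluations. For $n\ge6$ and $N$ above an absolute constant, there is a smooth ball in $I^n$ on which every deterministic algorithm needs at least $(cN)^{\lfloor n/2\rfloor-2}$ evaluations.*

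## 6 Conclusions

When the Lipschitz condition is imposed only on the domain, Vavasis's bound for the cube extends to connected polyhedra with the intrinsic diameter in place of $n$. Without a bound on that diameter, exhaustive search is optimal in every dimension $n\ge3$. The existence of an objective function therefore does not by itself explain why local minima are easier than fixed points. The short paths in the cube also matter, because they limit how far the objective can fall.

Several problems remain open.

* The strands of $H$ must pass one another, which requires three dimensions. What is the worst planar domain?
* Can a smooth ball attain the Brouwer exponent $n-1$?
* What is the joint dependence on $R$ and $N$? Theorem 3 is close to Theorem 1 only when $N$ is bounded.
* Our domains change with the accuracy. How hard can a single connected domain be as $\epsilon\to0$?

## References

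S. Aaronson [2006], Lower bounds for local search by quantum arguments, *SIAM J. Comput.* 35:804–824.

B. Bollobás [1988], The isoperimetric number of random regular graphs, *European J. Combin.* 9:241–244.

S. Bubeck and D. Mikulincer [2020], How to trap a gradient flow, arXiv:2001.02968.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford [2020], Lower bounds for finding stationary points I, *Math. Program.* 184:71–120.

X. Chen and X. Deng [2008], Matching algorithmic bounds for finding a Brouwer fixed point, *J. ACM* 55(3).

I. Ekeland [1974], On the variational principle, *J. Math. Anal. Appl.* 47:324–353.

M. Göös and T. Pitassi [2018], Communication lower bounds via critical block sensitivity, *SIAM J. Comput.* 47:1778–1806.

M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis [1989], Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5:379–416.

A. Hollender and M. Zampetakis [2023], The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.

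S. Hoory, N. Linial and A. Wigderson [2006], Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43:439–561.

G. Kornowski [2026], The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.

G. Kornowski and O. Shamir [2021], Oracle complexity in nonsmooth nonconvex optimization, arXiv:2104.06763.

D. C. Llewellyn, C. Tovey and M. Trick [1989], Local optimization on graphs, *Discrete Appl. Math.* 23:157–178.

J. Nash [1954], $C^1$ isometric imbeddings, *Ann. of Math.* 60:383–396.

W. Ou, A. Paudice and X. Wang [2026], Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization, arXiv:2612.42959.

G. S. Tseitin [1968], On the complexity of derivation in propositional calculus, in *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 115–125.

A. Urquhart [1987], Hard examples for resolution, *J. ACM* 34:209–219.

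S. A. Vavasis [1990], Black-box complexity of local minimization, Technical Report 90-1132, Department of Computer Science, Cornell University. Also *SIAM J. Optim.* 3 (1993):60–80.

H. Zhou, C. Liu and T. Suzuki [2026], Gradient descent is optimal for nonconvex optimization when $d\ge7$, arXiv:2612.39689.
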